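\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Estimating Learnability Saves at Most a Square Root,\\ Unless the Label Set Is Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much less data it can take to estimate the best loss achievable by a model class than to find a predictor achieving that loss. Kong and Valiant showed that for linear regression on isotropic data in $d$ dimensions, this ``learnability'' can be estimated from $O(\sqrt d)$ samples, although learning takes $\Omega(d)$. We show that no model class admits a larger saving. Consider any class, any bounded loss on $K$ labels, and any assumption on the distribution of the unlabeled data. An algorithm that estimates learnability to error $\eps$ from $n\ge\eps^{-2}$ samples, under arbitrary labels, can then be converted into one that learns to excess loss $3\eps$ from $O(n^2\log K)$ samples. The conversion is black-box and runs in polynomial time. It also applies to sample-based property testers, and to refutation algorithms, where it replaces the cubic bound of Kothari and Livni by the optimal quadratic one. The restriction on the number of labels is essential: we give a class of classifiers whose learnability can be estimated to error $O(\sqrt{\log n/n})$ under every distribution, but which cannot be learned from any finite amount of data. Finally, we characterize the classes of classifiers whose learnability can be estimated under every distribution, by a fractional Helly property.
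\end{abstract}

\section{Introduction}

If a small dataset is enough to reveal that an accurate model exists, how much more data could it take to find one? Kong and Valiant~\cite{KV} discovered that the two tasks can have very different costs, and named the extension to general model classes and losses as the first direction for further work. In this paper we determine the largest possible gap between the two tasks over all model classes. It is quadratic when the number of labels is bounded, and infinite when it is not.

The basic example is linear regression with $x\sim N(0,I_d)$. Finding a predictor that competes with the best linear function requires $\Omega(d)$ samples. The loss of that function, however, can be estimated from $O(\sqrt d)$ samples, both for linear labels with independent noise~\cite{Dicker} and for arbitrary labels with bounded fourth moments~\cite{KV}. The same square root appears in testing unions of intervals~\cite{KR} and halfspaces~\cite{BBBY,Harms}. In each case it has a local explanation, since $n$ samples contain about $n^2$ pairs. Those explanations leave open that some other class, or some stronger assumption on $x$, could permit a cube root or an exponential saving.

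Our results, summarized in Section~\ref{sec:res}, have three parts. 1) The square root is a universal limit. It holds for every class and every family of distributions of $x$, with no convexity, symmetry, or parametric structure. 2) The limit is algorithmic. We build the learner from calls to the estimator, so the same limit relates polynomial-time estimation to polynomial-time learning. 3) With infinitely many labels, estimating learnability is a different problem from learning. Either can be possible without the other, and we identify the combinatorial property that governs estimation.

\subsection{Motivating Application: The price of a free sample}

Kong and Valiant suggest that a data vendor could give a prospective buyer a small sample, sufficient to appraise the dataset but insufficient to exploit it. Our results quantify how much protection such a scheme can offer. Suppose the appraisal needs $n$ examples and is reliable however the labels were generated. Then $O(n)$ independent free samples, collected by repeat or colluding buyers, suffice to train a near-optimal predictor. The buyers do not need a training algorithm or a description of the model class, because the appraisal software can do the training.

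\subsection{Summary of Results}\label{sec:res}

Datapoints lie in a set $\cX$ and labels in a set $\cY$ of size $K\ge2$. A prediction $a$ incurs loss $\ell(a,y)\ge0$. We assume that every distribution $p$ on $\cY$ has a \emph{best response} $a(p)$, which minimizes $\E_{y\sim p}\ell(a,y)$, and that $\ell(a(p),y)\le1$ for all $p,y$. Examples are classification error, and squared error with labels in $\{0,1\}$ and real predictions. For a class $\cH$ of predictors and a distribution $P$ on $\cX\times\cY$, write
\[
L_P(h)=\E_P\,\ell(h(x),y),\qquad \opt(P)=\inf_{h\in\cH}L_P(h).
\]
Assumptions on the datapoints are expressed by an arbitrary family $\cD$ of distributions on $\cX$. It might contain one known distribution, all Gaussians, or all distributions. Throughout, $\eps\in(0,1]$, logarithms are natural, implied constants are absolute, and we make the usual measurability assumptions.

\begin{definition}
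An \emph{$(n,\eps,\tau)$-estimator} is a possibly randomized algorithm that, given $n$ independent samples from any $P$ whose marginal on $\cX$ lies in $\cD$, outputs a number within $\eps$ of $\opt(P)$ with probability at least $1-\tau$.
\end{definition}

Our first result is the quadratic limit. Its lower bound on $n$ is the sample size that Hoeffding's inequality requires for evaluating one fixed predictor.

\begin{theorem}\label{thm:main}
Suppose we are given an $(n,\eps,\tau)$-estimator, with $\tau\le1/3$ and $n\ge\log(1/\tau)/(2\eps^2)$. There is an algorithm that, given
\[
O\!\left(\frac{n^2\log K}{\log(1/\tau)}\right)
\]
samples from any $P$ with marginal in $\cD$, outputs a predictor $\hat h$ satisfying $L_P(\hat h)\le\opt(P)+3\eps$ with probability at least $0.9$. The algorithm accesses $\cH$ and $\cD$ only through the estimator. Training, and evaluating $\hat h$ at a point, each take $\mathrm{poly}(n,K,1/\tau)$ arithmetic operations and calls to the estimator and to $a(\cdot)$.
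\end{theorem}

The predictor $\hat h$ need not belong to $\cH$. If $\cD$ is a single distribution and all losses lie in $[0,1]$, we can ensure $\hat h\in\cH$ with the same number of samples, though without the guarantee on access and running time. The theorem also covers squared error with real labels $y\in[0,1]$, with $K=2$. Indeed, replacing $y$ by a coin of bias $y$ changes the loss of every predictor by the same amount.

For squared error and a well-specified model, we can save a further factor of $\eps$. This turns the theorem into a relation between rates of convergence.

\begin{theorem}\label{thm:rates}
Consider squared error with labels in $\{0,1\}$, and let $n\ge\eps^{-2}$. Suppose that for each integer $j\ge0$ with $2^j\eps\le1$ there is a $(\lceil n/2^j\rceil,2^j\eps,1/3)$-estimator. Then there is an algorithm using $O(\eps n^2)$ samples with the following guarantee. If the marginal lies in $\cD$, and $f(x)=\E[y\mid x]$ belongs to $\cH$ and takes values in $[1/4,3/4]$, then with probability at least $0.9$ its output satisfies $\E_x(\hat f(x)-f(x))^2\le4\eps$.
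\end{theorem}

In particular, estimating learnability at rate $n^{-b}$, for $b\le1/2$, implies learning such functions from $N$ samples at rate $N^{-b/(2-b)}$. For $s$-smooth functions of $r>4s$ variables, the classical learning rate $N^{-2s/(2s+r)}$~\cite{Stone} therefore forces $b\le4s/(4s+r)$. This is the exponent familiar from estimating quadratic functionals~\cite{BR}.

Both theorems are tight already for linear regression on one-hot features.

\begin{proposition}\label{prop:tight}
There are constants $c,C>0$ such that the following holds. Let $x$ be uniform on $[d]$, let $\cH$ contain all functions $[d]\to[0,1]$, and consider squared error with labels in $\{0,1\}$. If $\tau\le1/3$ and $\log(1/\tau)\le c\eps^2d$, there is a $(\lceil C\sqrt{d\log(1/\tau)}/\eps\rceil,\eps,\tau)$-estimator. If $\eps\le c$, learning to excess loss $4\eps$ with probability $0.9$ requires $cd/\eps$ samples, even when $\E[y\mid x]\in[1/4,3/4]$.
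\end{proposition}

Hence, for a small constant $\eps$, the dependence of Theorem~\ref{thm:main} on both $n$ and $\tau$ is optimal up to a constant factor. The same is true of the dependence of Theorem~\ref{thm:rates} on both $n$ and $\eps$.

\subsubsection{Testing and Refutation}

From here on the loss is classification error. The reduction also works when it starts from an algorithm that only recognizes whether a perfect classifier exists.

\begin{theorem}\label{thm:test}
Suppose a tester takes $n\ge1/\eps$ samples from any $P$ with marginal in $\cD$, accepts with probability at least $2/3$ if $\opt(P)=0$, and rejects with probability at least $2/3$ if $\opt(P)>\eps$. Then there is an algorithm that, given $O(n^2\log K)$ samples from any such $P$ with $\opt(P)=0$, outputs a classifier of error at most $3\eps$ with probability at least $0.9$.
\end{theorem}

In the standard model of property testing, the tester need only be correct when the labels are a deterministic function of $x$. This gives the following general lower bound.

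\begin{cor}\label{cor:pt}
Let $\cH$ be a set of Boolean functions on a finite set $\cX$, with $\log|\cH|\le\eps|\cX|/8$. Suppose $\cH$ contains $M$ functions at pairwise distance greater than $12\eps$ under the uniform distribution. If membership in $\cH$ can be $\eps$-tested from $n$ uniformly random labeled examples, even with two-sided error, then $n+1/\eps=\Omega(\sqrt{\log M})$.
\end{cor}

For a small constant $\eps$ and a large enough domain, this one statement gives $\Omega(\sqrt d)$ for halfspaces on $\{\pm1\}^d$, $\Omega(\sqrt k)$ for unions of $k$ intervals, and $\Omega(2^{k/2})$ for $k$-juntas. Bounds of this kind were previously proved class by class~\cite{KR,BBBY,AHW}. Some restriction on $|\cH|$ is needed, since the set of all functions can be tested without samples.

Following Kothari and Livni~\cite{KL}, a \emph{$\delta$-refuter} for a class of $\pm1$-valued functions and a marginal $D$ is an algorithm with two guarantees. It outputs ``structure'' with probability at least $2/3$ when $\sup_{h\in\cH}\E[h(x)y]\ge\delta$. It outputs ``noise'' with probability at least $2/3$ when the labels are independent fair coins. They convert a $\delta$-refuter using $n$ samples into a learner with excess error $\delta+\eps$ using $O(n^3/\eps^2)$ samples.

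\begin{theorem}\label{thm:ref}
A $\delta$-refuter using $n$ samples yields an algorithm that uses $O(n^2+\eps^{-4})$ samples from any $P$ with marginal $D$, and with probability at least $0.9$ outputs a classifier of error at most $\opt(P)+\delta+\eps$. It takes $\mathrm{poly}(n,1/\eps)$ operations and calls to the refuter.
\end{theorem}

\subsubsection{The Setting of Unbounded Label Sets}

We now let $\cX$ and $\cY$ be countable and let $\cD$ contain all distributions. Write $P_n$ for the empirical distribution of $n$ samples, so that $\opt(P_n)$ is the minimum training error. One might expect the factor $\log K$ above to be an artifact of the proof. In fact no bound independent of $K$ is possible.

\begin{theorem}\label{thm:gap}
There is a class $\cH$ of classifiers with the following two properties.
\begin{itemize}
\item For every distribution $P$ and every $n$, $\;\E|\opt(P_n)-\opt(P)|=O\big(\sqrt{\log(2n)/n}\big)$.
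\item For every learning algorithm, proper or not, and every sample size, there is a distribution $P$ with $\opt(P)=0$ on which the expected error of the algorithm is at least $0.49$. This holds even if the algorithm is told the marginal of $x$.
\end{itemize}
\end{theorem}

Thus the learnability of an unlearnable class can be nearly as cheap to estimate as the error of a single classifier. Our last result identifies what makes estimation possible. Call a sequence of labeled examples \emph{realizable} if some $h\in\cH$ agrees with all of them. Let $k(\eps)$ be the least $k$ such that, for every $P$ with $\opt(P)>\eps$, a sequence of $k$ samples from $P$ is realizable with probability at most $1/2$. If there is no such $k$, set $k(\eps)=\infty$.

Finiteness of $k(\eps)$ is a \emph{fractional Helly property} of the sets $\{h\in\cH:h(x)=y\}$. It says that if most $k$-tuples from a finite list of these sets intersect, then one point lies in a $1-\eps$ fraction of the list.

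\begin{theorem}\label{thm:helly}
For every class of classifiers, the following are equivalent.
\begin{enumerate}
\item For every $\eps$ there is an $(n,\eps,1/3)$-estimator for some finite $n$.
\item For every $\eps$ the minimum training error is such an estimator for some finite $n$.
\item For every $\eps$, $k(\eps)$ is finite.
\end{enumerate}
Quantitatively, an $(n,\eps,1/3)$-estimator implies $k(2\eps)=O(n^2)$. Conversely, for $\eps\le1/6$, the minimum training error on $O(k(\eps)^2\eps^{-3}\log(1/\eps))$ samples has expected error $O(\eps\log(1/\eps))$.
\end{theorem}

\subsection{Related Work}

Goldreich, Goldwasser and Ron~\cite{GGR} observed that proper learning implies testing, and much later work asks when testing is cheaper. From random examples, square-root savings are known for several particular classes and distributions~\cite{KR,BBBY,Harms,Dicker,KV}. Without distributional assumptions, Blais, Ferreira Pinto and Harms~\cite{BFH} showed that testing many natural binary classes costs nearly as much as learning them. Gollakota, Klivans and Kothari~\cite{GKK} characterized the sample complexity of testable learning up to a quadratic gap, by a birthday argument. Both of these lower bounds use the freedom to choose a hard marginal for $x$. That freedom is absent when $\cD$ is prescribed, as it is in~\cite{KV}. We use the birthday argument for the easy direction of Theorem~\ref{thm:helly}.

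The closest predecessors of Theorem~\ref{thm:main} are the reductions from learning to refutation of Vadhan~\cite{Vadhan} and of Kothari and Livni~\cite{KL}. For Boolean classification, they obtain a weak learner from Yao's hybrid argument~\cite{Yao} and then boost it. We take from them the idea of placing the test point at a random position in a hybrid sample. Our update rule and its analysis are different, and they account for the optimal exponent, the dependence on $\tau$, and the generality of the loss.

In nonparametric statistics, Gerber and Polyanskiy~\cite{GP} noticed a quadratic relation between goodness-of-fit testing and density estimation in several models. Jia and Polyanskiy~\cite{JP} proved one direction of this relation, up to logarithmic factors, for orthosymmetric convex sets in the Gaussian sequence model. Theorem~\ref{thm:rates} is a statement of the same type for arbitrary classes. Their counterexample without orthosymmetry concerns one fixed null hypothesis, whereas an estimator of learnability must be correct for every distribution of the labels.

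Two other ideas enter the reduction. Updating a forecaster until given tests cannot tell its simulated labels from real ones, and then playing a best response to it, comes from outcome indistinguishability~\cite{DKRRY,GHKRW}. Using the chain rule for relative entropy in place of a hybrid argument is familiar from work on next-bit pseudoentropy~\cite{VZ}.

Multiclass learning is characterized by the DS dimension~\cite{DS,BCDMY}. Brukhim et al.~\cite{BCDMY} used complexes of Januszkiewicz and \'Swi\k{a}tkowski~\cite{JS} to build an unlearnable class of Natarajan dimension one. Our class in Theorem~\ref{thm:gap} is a modification of theirs and is unlearnable for the same reason. The new assertion is that its learnability can be estimated, which rests on a clique-counting bound of Farber~\cite{Farber}. Fractional Helly theorems for graphs and hypergraphs with forbidden substructures appear in~\cite{GHS,Holmsen}. Theorem~\ref{thm:helly} is an analog of the equivalence between testing and estimating graph properties~\cite{FN}, and its proof uses the conditioning technique of~\cite{Montanari,RT}.

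\subsection{Future Directions and Shortcomings of Present Work}

\noindent\textbf{The number of labels:} Theorem~\ref{thm:gap} shows that the bound in Theorem~\ref{thm:main} must grow with $K$. We have not shown that $\log K$ is the right rate of growth. The two quantitative bounds in Theorem~\ref{thm:helly} are also a polynomial apart.

\medskip\noindent\textbf{Promises and queries:} Our reductions run the given algorithm on simulated, noisy labels. They say nothing about estimators that are only valid under a promise on the labels, such as a correctly specified model. Some such caveat is unavoidable, since under the promise $\opt(P)=0$ there is nothing to estimate. Random examples are also essential. If labels can be requested at chosen points of an unlabeled sample, the distance to unions of $k$ intervals can be estimated from a number of labels independent of $k$~\cite{BH}.

\medskip\noindent\textbf{Practicality:} We have not optimized the constants or the polynomial running time, and we report no experiments.

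\section{The Reduction}

\subsection{Intuition for the Quadratic Limit}

In isotropic linear regression, the estimator of~\cite{KV} is built from $\sum_{i<j}y_iy_j\langle x_i,x_j\rangle$. Replace one datapoint by a test point $x$, and ask how the statistic responds to the label of $x$. The response is $\langle x,\sum_jy_jx_j\rangle$, a noisy gradient step. With $n=\sqrt d$ samples, this step explains about an $n/d=1/n$ fraction of the signal. After about $n$ steps, using $n^2$ samples in all, most of the signal has been learned.

A hybrid argument extracts a similar predictor from any estimator, but certifies only a correlation of $1/n$ with the label. Boosting from that guarantee takes $n^2$ rounds. In the example the normalized correlation is $1/\sqrt n$, so the hybrid argument has lost a square root.

We avoid this loss by measuring progress in log loss. Suppose a test can tell real labels from those simulated by our current forecaster. Give extra weight to the label sequences that the test recognizes as real. This raises the log-likelihood of $n$ real labels by a constant. By the chain rule, the forecast at a random position gains $\Omega(1/n)$. The total possible gain is $\log K$, so the test can keep succeeding for only $O(n\log K)$ rounds.

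\subsection{The Algorithm}

A \emph{forecaster} $q$ assigns to each $x$ a distribution $q(\cdot\mid x)$ with full support on $\cY$. Let the data distribution $P$ have marginal $D$ and conditional label distribution $p(\cdot\mid x)$. Write $D\otimes q$ for the law of $(x,y)$ when $x\sim D$ and $y\sim q(\cdot\mid x)$, and define the potential
\[
\Phi(q)=\E_{x\sim D}\,\KL\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big)\ge0.
\]
The uniform forecaster has $\Phi\le\log K$.

An \emph{audit of level $\alpha$ with $m$ samples} specifies, for every forecaster $q$, a test $\phi_q(S;\omega)\in\{0,1\}$. Here $S\in(\cX\times\cY)^m$ and $\omega$ is a random seed. We require $\Pr[\phi_q=1]\le\alpha$ when $S\sim(D\otimes q)^m$. The \emph{power} $\pow(q)$ is $\Pr[\phi_q=1]$ when $S\sim P^m$. The following step improves any forecaster against which the audit has high power.

\begin{algorithm}[H]
\textbf{Input}: a forecaster $q$ and fresh samples $(x_1,y_1),\ldots,(x_m,y_m)$ from $P$.
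\begin{itemize}
\item Draw a seed $\omega$ and a uniform index $i\in[m]$. Set $w(S)=1+\phi_q(S;\omega)/\alpha$.
\item For $(x,y)\in\cX\times\cY$, let
\[
Z(x,y)=\E_{\tilde y}\;w\big((x_1,y_1),\ldots,(x_{i-1},y_{i-1}),(x,y),(x_{i+1},\tilde y_{i+1}),\ldots,(x_m,\tilde y_m)\big),
\]
where the labels $\tilde y_j\sim q(\cdot\mid x_j)$ are independent.
\end{itemize}
\textbf{Output}: the forecaster $q'(y\mid x)=q(y\mid x)Z(x,y)\big/\sum_{y'}q(y'\mid x)Z(x,y')$.
\caption{Improving a Forecaster}\label{alg:step}
\end{algorithm}

\begin{proposition}\label{prop:step}
$\displaystyle\Phi(q)-\E\,\Phi(q')\ge\frac{\pow(q)\log(1/\alpha)-\log2}{m}$ whenever $\Phi(q)<\infty$.
\end{proposition}
\begin{proof}
For $0\le j\le m$, let $M_j$ be the expected value of $w$ when $\omega$, all of $x_1,\ldots,x_m$, and the real labels $y_1,\ldots,y_j$ are held fixed, and the remaining labels are drawn from $q$. Then $1\le M_j\le1+1/\alpha$, and
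\[
Z(x_i,y_i)=M_i,\qquad \sum_{y'}q(y'\mid x_i)Z(x_i,y')=M_{i-1}.
\]
Given $i$, the forecaster $q'$ does not depend on $(x_i,y_i)$. That example can therefore serve as an independent test point:
\[
\Phi(q)-\E[\Phi(q')\mid i]=\E\log\frac{q'(y_i\mid x_i)}{q(y_i\mid x_i)}=\E\log M_i-\E\log M_{i-1}.
\]
The variables $M_j$ do not depend on $i$, so averaging over $i$ gives $(\E\log M_m-\E\log M_0)/m$.

Since $M_m$ is the value of $w$ on the real sample, $\E\log M_m=\pow(q)\log(1+1/\alpha)$. Since $\E M_0$ is the mean of $w$ on a sample from $D\otimes q$, it is at most $2$. Jensen's inequality gives $\E\log M_0\le\log2$.
\end{proof}

\begin{algorithm}[H]
\textbf{Input}: a forecaster $q_0$, a number $\kappa>0$, and sample access to $P$.
\begin{itemize}
\item Set $R=\lceil100m\kappa/\log(1/\alpha)\rceil$.
\item For $t=0,\ldots,R-1$, obtain $q_{t+1}$ from $q_t$ by Algorithm~\ref{alg:step}.
\end{itemize}
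\textbf{Output}: $q_t$ for a uniformly random $t\in\{0,\ldots,R-1\}$.
\caption{Passing an Audit}\label{alg:loop}
\end{algorithm}

\begin{proposition}\label{prop:loop}
Suppose $\alpha\le e^{-100}$ and $\Phi(q_0)\le\kappa$. Then Algorithm~\ref{alg:loop} uses $O(m+m^2\kappa/\log(1/\alpha))$ samples, and with probability at least $0.9$ its output satisfies $\pow(q)<1/2$. This remains true if each step satisfies Proposition~\ref{prop:step} only with $2$ in place of $\log2$.
\end{proposition}
\begin{proof}
The algorithm uses $mR$ samples. Summing the weakened inequality over the rounds, and using $\Phi(q_R)\ge0$, we obtain
\[
\frac1R\sum_{t<R}\E\,\pow(q_t)\le\frac{m\kappa/R+2}{\log(1/\alpha)}\le0.03.
\]
Markov's inequality completes the proof.
\end{proof}

It remains to turn an estimator into an audit. In the world simulated by $q$, the best response to $q$ is an optimal predictor, so no member of $\cH$ can beat it. An estimate saying that $\cH$ does beat it is therefore evidence against $q$.

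\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\alpha=\tau^{100}\le e^{-100}$. The median of $r$ independent runs of the estimator fails with probability at most $(4\tau(1-\tau))^{r/2}\le\tau^{r/20}$. Taking $r$ to be a large constant, we obtain an $(m,\eps,\alpha/2)$-estimator $T$ with $m=O(n)$. By the lower bound on $n$, we may also assume $e^{-m\eps^2/8}\le\alpha/2$.

Let $h_q(x)=a(q(\cdot\mid x))$, let $\hat L_S(h_q)$ be its average loss on $S$, and define
\[
\phi_q(S;\omega)=1\quad\Longleftrightarrow\quad\hat L_S(h_q)-T(S;\omega)>3\eps/2.
\]
By Hoeffding's inequality, $\hat L_S(h_q)$ deviates from its mean by more than $\eps/4$ in a given direction with probability at most $\alpha/2$.

\emph{Level.} The distribution $Q=D\otimes q$ has marginal in $\cD$, and $L_Q(h_q)\le\opt(Q)$ because $h_q$ is a best response at every $x$. So for $S\sim Q^m$, except with probability $\alpha$,
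\[
\hat L_S(h_q)-T\le(\opt(Q)+\eps/4)-(\opt(Q)-\eps)=5\eps/4.
\]

\emph{Power.} Suppose $L_P(h_q)>\opt(P)+3\eps$. For $S\sim P^m$, except with probability $\alpha$,
\[
\hat L_S(h_q)-T>(\opt(P)+3\eps-\eps/4)-(\opt(P)+\eps)=7\eps/4.
\]
Hence $\pow(q)\ge1-\alpha>1/2$.

Run Algorithm~\ref{alg:loop} and output $h_q$. By Proposition~\ref{prop:loop}, from any starting point with $\Phi(q_0)\le\kappa$ this succeeds with probability $0.9$, using
\begin{equation}\label{eq:warm}
O\big(n+n^2\kappa/\log(1/\tau)\big)
\end{equation}
samples. Take $q_0$ uniform and $\kappa=\log K$. The first term is absorbed by the second, since $n\ge\log(1/\tau)/2$. The running time is established in Appendix~\ref{app:time}.
\end{proof}

If $D$ is known and all losses lie in $[0,1]$, we can instead choose $h_q\in\cH$ with $L_Q(h_q)\le\opt(Q)+\eps/4$. The bound $5\eps/4$ becomes $3\eps/2$ and the rest of the proof is unchanged. This gives the proper learner mentioned after Theorem~\ref{thm:main}.

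\section{The Setting of Unbounded Label Sets}

The usual way to show that training error approximates $\opt(P)$ is to count the subsets of a sample on which a classifier can be correct. Such a count also proves that the class is learnable. For estimation, however, it suffices to count the \emph{maximal} realizable subsets, and these can be few even when the class is unlearnable.

The \emph{compatibility graph} of $\cH$ has as vertices the realizable single examples $(x,y)$. Two distinct vertices are adjacent if they are jointly realizable. A graph is \emph{square-free} if it has no induced $4$-cycle. Equivalently, the common neighbors of any two nonadjacent vertices form a clique. We include the short proof of the following known bound.

\begin{lemma}[Farber~\cite{Farber}]\label{lem:cliques}
A square-free graph on $N\ge1$ vertices has at most $N^2$ maximal cliques.
\end{lemma}
\begin{proof}
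We use induction on $N$. Fix a vertex $v$ of the graph $G$. Consider first the maximal cliques $A$ for which $A\setminus\{v\}$ is maximal in $G-v$. The map $A\mapsto A\setminus\{v\}$ is injective on these, so there are at most $(N-1)^2$ of them.

Any other maximal clique $A$ contains $v$, and some vertex $u\notin A$ is adjacent to all of $A\setminus\{v\}$. By maximality $u$ is not adjacent to $v$. The common neighbors of $u$ and $v$ form a clique containing $A\setminus\{v\}$, so $A$ consists of exactly these common neighbors and $v$. Thus $u$ determines $A$, and there are at most $N-1$ such cliques.
\end{proof}

\begin{proposition}\label{prop:square}
Suppose the compatibility graph of $\cH$ is square-free and each of its finite cliques is realizable. Then $\E|\opt(P_n)-\opt(P)|=O(\sqrt{\log(2n)/n})$ for every $P$.
\end{proposition}
\begin{proof}
Write $\acc=1-\opt$. Draw $2n$ samples, let $P_n$ be the empirical distribution of the first $n$, and condition on the multiset of all $2n$. The subgraph induced by the samples has at most $4n^2$ maximal cliques $A$. Every realizable subset of the samples lies in one of them, and each of them is realizable. Therefore
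\[
\acc(P_n)-\acc(P_{2n})\le\max_A\big(P_n(A)-P_{2n}(A)\big).
\]
By Hoeffding's inequality for sampling without replacement, each difference is centered and sub-Gaussian with variance proxy $1/(4n)$. The expected maximum is thus at most $\sqrt{\log(2n)/n}$.

Apply this at the sizes $n,2n,4n,\ldots$ and sum. On a countable space $P_N\to P$ in total variation, so $\E\,\acc(P_N)\to\acc(P)$. We obtain
\[
0\le\E\,\acc(P_n)-\acc(P)=O\big(\sqrt{\log(2n)/n}\big),
\]
where the first inequality is Jensen's. Finally, changing one sample changes $\acc(P_n)$ by at most $1/n$, so its variance is $O(1/n)$.
\end{proof}

To build an unlearnable class satisfying these hypotheses, we use the following theorem in the form given in~\cite[Section 5]{BCDMY}. There, the second condition is phrased as the absence of empty squares in the coset complex.

\begin{fact}[Januszkiewicz and \'Swi\k{a}tkowski~\cite{JS}]\label{fact:js}
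For every $d\ge2$ there are a finite group $F$ and subgroups $H_1,\ldots,H_d$ such that:
\begin{enumerate}
\item for each $i$, there is an element $s_i\in\big(\bigcap_{j\ne i}H_j\big)\setminus H_i$;
\item the graph $G_d$ on the cosets $gH_i$, in which two distinct cosets are adjacent when they intersect, is square-free.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $G$ be the disjoint union of the graphs $G_d$, and give each coset $gH_i$ the color $i$. Distinct cosets of one subgroup are disjoint, so a clique contains at most one vertex of each color. Let $\cX=\{1,2,\ldots\}$. Let $\cY$ consist of the vertices of $G$, together with a private label $*_A$ for each clique $A$ of $G$. The class $\cH$ contains, for each clique $A$, the classifier
\[
h_A(x)=\begin{cases}\text{the vertex of $A$ with color $x$}&\text{if there is one,}\\ *_A&\text{otherwise.}\end{cases}
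\]

\emph{Estimation.} In the compatibility graph, the examples whose labels are vertices of $G$ induce a copy of $G$, and every clique $A$ in this copy is realized by $h_A$. A vertex $(x,*_A)$ is realized only by $h_A$, so all its neighbors agree with $h_A$ and are adjacent to each other. Such a vertex therefore lies in no induced $4$-cycle, and every clique containing it is realized by $h_A$. Hence Proposition~\ref{prop:square} applies.

\emph{Learning.} Given a sample size $N\ge1$, let $d=50N$ and let $x$ be uniform on $[d]$. Draw $g$ uniformly from the group $F$ of Fact~\ref{fact:js}, and label the point $i$ by $gH_i$. These $d$ cosets all contain $g$, so they form a clique and $\opt(P)=0$.

With probability at least $1-N/d=0.98$, the test point $i$ does not occur in the training set. Condition on such unlabeled points and on the randomness of the learner. The bijection $g\mapsto gs_i$ preserves every training label and changes the label of $i$. So the learner is correct for at most one of $g$ and $gs_i$, and it errs with probability at least $1/2$. Its expected error is at least $0.49$ on average over $g$, and hence for some $g$.
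\end{proof}

Using a single graph $G_d$ gives classes with finitely many labels and an arbitrarily large gap.

The separation also goes the other way, as a variant of the Cantor class of~\cite{DS} shows. Let $\cX$ be a disjoint union of blocks $X_d$ of size $2d$. For each $A\subset X_d$ of size $d$, let $h_A$ equal $0$ on $A$ and $*_A$ elsewhere. To learn this class, output $h_A$ if the label $*_A$ is seen, and the constant $0$ otherwise. On the other hand, the uniform distribution on $X_d\times\{0\}$ has $\opt=1/2$, while any $d$ of its examples are realizable. So $k(1/4)=\infty$, and by Theorem~\ref{thm:helly}, proved in Appendix~\ref{app:helly}, the learnability of this class cannot be estimated.

\begin{thebibliography}{99}\small
\bibitem{AHW} N. Alon, R. Hod, and A. Weinstein. On active and passive testing. \emph{Combinatorics, Probability and Computing}, 2016.
\bibitem{BBBY} M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. \emph{FOCS}, 2012.
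\bibitem{BR} P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 1988.
\bibitem{BFH} E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. \emph{STOC}, 2021.
\bibitem{BH} A. Blum and L. Hu. Active tolerant testing. \emph{COLT}, 2018.
\bibitem{BCDMY} N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022. arXiv:2203.01550.
\bibitem{DS} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
\bibitem{Dicker} L. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 2014.
\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms}, 1998.
\bibitem{DKRRY} C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. \emph{STOC}, 2021.
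\bibitem{Farber} M. Farber. On diameters and radii of bridged graphs. \emph{Discrete Mathematics}, 1989.
\bibitem{FN} E. Fischer and I. Newman. Testing versus estimation of graph properties. \emph{SIAM Journal on Computing}, 2007.
\bibitem{GP} P. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Transactions on Information Theory}, 2024.
\bibitem{GGR} O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 1998.
\bibitem{GKK} A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.
\bibitem{GHKRW} P. Gopalan, L. Hu, M. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.
\bibitem{GHS} A. Gy\'arf\'as, A. Hubenko, and J. Solymosi. Large cliques in $C_4$-free graphs. \emph{Combinatorica}, 2002.
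\bibitem{Harms} N. Harms. Testing halfspaces over rotation-invariant distributions. \emph{SODA}, 2019.
\bibitem{Holmsen} A. Holmsen. Large cliques in hypergraphs with forbidden substructures. \emph{Combinatorica}, 2020.
\bibitem{JS} T. Januszkiewicz and J. \'Swi\k{a}tkowski. Hyperbolic Coxeter groups of large dimension. \emph{Commentarii Mathematici Helvetici}, 2003.
\bibitem{JP} Z. Jia and Y. Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734, 2025.
\bibitem{KR} M. Kearns and D. Ron. Testing problems with sublearning sample complexity. \emph{Journal of Computer and System Sciences}, 2000.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018. arXiv:1805.01626.
\bibitem{KL} P. Kothari and R. Livni. Agnostic learning by refuting. \emph{ITCS}, 2018. arXiv:1709.03871.
\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 2008.
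\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{Stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 1982.
\bibitem{Vadhan} S. Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem{VZ} S. Vadhan and C. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. \emph{STOC}, 2012.
\bibitem{Yao} A. Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.
\end{thebibliography}

\appendix

\section{Efficient Implementation}\label{app:time}

In Algorithm~\ref{alg:step}, replace the expectation defining $Z$ by an average $\hat Z$ over $B=\lceil m^2/\alpha^2\rceil$ independent draws of $(\tilde y_j)_{j>i}$. These are drawn once and stored. The resulting forecaster $q'$ still does not depend on $(x_i,y_i)$.

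Condition on the real sample, $\omega$ and $i$. The numerator and denominator of
\[
\frac{q'(y_i\mid x_i)}{q(y_i\mid x_i)}=\frac{\hat Z(x_i,y_i)}{\sum_{y'}q(y'\mid x_i)\hat Z(x_i,y')}
\]
are each an average of $B$ independent terms in $[1,1+1/\alpha]$, with means $M_i$ and $M_{i-1}$ respectively. Each has standard deviation at most $1/(2\alpha\sqrt B)\le1/(2m)$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so the expected progress falls by at most $1/m$. Since $1+\log2<2$, Proposition~\ref{prop:loop} still applies.

The tests $\phi_q$ in Theorems~\ref{thm:main} and~\ref{thm:ref} depend on $q$ only through its values at the $m$ datapoints of their input. In round $t$, we store $q_t(\cdot\mid x_j)$ for the datapoints of that round. To evaluate $q_{t+1}(\cdot\mid x)$, we then evaluate $q_t(\cdot\mid x)$ once and run the test $KB$ times. So evaluating any forecaster costs at most $RKB$ runs of the test, and training takes $mR$ such evaluations. For Theorem~\ref{thm:main}, all of these quantities are $\mathrm{poly}(n,K,1/\tau)$.

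\section{Rates in the Regression Setting}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $\eps_j=2^j\eps$ and $n_j=\lceil n/2^j\rceil$, and let $J$ be the largest index with $\eps_J\le1$. For $j\le J$ we have $\eps_j^{-2}\le n_j\le2n/2^j$. Write $\|\cdot\|$ for the norm of $L^2(D)$. Since $f\in\cH$, the excess loss of any predictor $h$ is $\|h-f\|^2$.

For $j=J,J-1,\ldots,0$ we construct $f_j:\cX\to[1/4,3/4]$ with $\|f_j-f\|^2\le4\eps_j$, starting from $f_J\equiv1/2$. Suppose $f_{j+1}$ has this property, and let $q_0(1\mid x)=f_{j+1}(x)$. Relative entropy is at most $\chi^2$-divergence, so
\[
\Phi(q_0)\le\E\frac{(f-f_{j+1})^2}{f_{j+1}(1-f_{j+1})}\le\frac{16}{3}\cdot8\eps_j\le43\eps_j.
\]
Run the learner from the proof of Theorem~\ref{thm:main} with the $j$th estimator, this $q_0$, and $\kappa=43\eps_j$. By~\eqref{eq:warm} it uses $O(n_j+\eps_jn_j^2)=O(2^{-j}\eps n^2)$ samples. With probability $0.9$ it returns $h$ with $\|h-f\|^2\le3\eps_j$, and clipping $h$ to $[1/4,3/4]$ does not increase this distance.

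Repeat this $j+2$ times. Let $f_j$ be the clipped candidate with the least loss on $O((j+2)/\eps_j^2)$ fresh samples. By Hoeffding's inequality, $\|f_j-f\|^2\le4\eps_j$ except with probability $2\cdot10^{-(j+2)}$. These failure probabilities sum to less than $0.1$. The total number of samples is $\sum_j(j+2)\,O(2^{-j}\eps n^2)=O(\eps n^2)$. We output $f_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
With $f(x)=\E[y\mid x]$, we have $\opt(P)=\frac1d\sum_xf(x)(1-f(x))$. Let $n=\lceil C\sqrt{d\log(1/\tau)}/\eps\rceil$, where $C$ is large and $c$ is small enough that $n\le d$. Let $U$ be the set of points sampled at least twice. For each $x\in U$, take its first two labels $y,y'$ and compute $(y-y')^2/2$, which has mean $f(x)(1-f(x))$. Output the average of these values, or $0$ if $U$ is empty.

We have $\E|U|\ge d\binom n2d^{-2}(1-1/d)^{n-2}\ge n^2/(4ed)$. The indicators of the events $x\in U$ are negatively associated, so the Chernoff bound applies to their sum~\cite{DR}. Hence $|U|\ge C^2\log(1/\tau)/(8e\eps^2)$ except with probability $\tau/2$. Given its size, $U$ is a uniformly random subset of $[d]$. Given $U$, the computed values are independent. Applying Hoeffding's inequality once to the choice of $U$ and once to the labels bounds the error by $\eps$, except with a further probability $\tau/2$.

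The lower bound is Assouad's standard argument. Let $f(x)=1/2+10\sqrt\eps\,\sigma_x$, with independent uniform signs $\sigma_x$. Flipping one sign changes the law of $N$ samples by $O(N\eps/d)$ in relative entropy. So if $N\le cd/\eps$, any guess of $\sigma_x$ is wrong with probability at least $0.4$. In particular, with probability at least $1/3$, the sign of $\hat f-1/2$ is wrong on more than a tenth of the points. The excess loss then exceeds $10\eps$.
\end{proof}

\section{Testing and Refutation}

In this appendix $\alpha=e^{-100}$ and $q_0$ is uniform. We construct an audit such that $\pow(q)<1/2$ implies the desired guarantee for a classifier $h_q$, and then apply Proposition~\ref{prop:loop}.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
By majority vote, reduce the error probability of the tester to $\alpha$. This takes $m=O(n)$ samples, and since $n\ge1/\eps$ we may assume $e^{-m\eps/6}\le\alpha$. Let $h_q(x)$ be a most likely label under $q(\cdot\mid x)$. Set $\phi_q=1$ if the tester accepts and $\hat L_S(h_q)>2\eps$.

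Consider $Q=D\otimes q$. If $L_Q(h_q)>\eps$, then $\opt(Q)\ge L_Q(h_q)>\eps$, and the tester accepts with probability at most $\alpha$. Otherwise, by the Chernoff bound, $\hat L_S(h_q)>2\eps$ has probability at most $e^{-m\eps/3}\le\alpha$. So the audit has level $\alpha$.

Now suppose $\opt(P)=0$ and $L_P(h_q)>3\eps$. The tester rejects with probability at most $\alpha$, and $\hat L_S(h_q)\le2\eps$ has probability at most $e^{-m\eps/6}$. Thus $\pow(q)\ge1-2\alpha>1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pt}]
Since $\log M\le|\cX|$, we may assume $(n+1/\eps)^2\le|\cX|/100$. In particular $\eps|\cX|\ge100$. We first show that the tester also handles noisy labels.

Let $P$ have uniform marginal and $\opt(P)>2\eps$. Draw a function $g$ by choosing $g(x)\sim p(\cdot\mid x)$ independently for each $x$. By the Chernoff bound, $g$ is within distance $\eps$ of a given $h\in\cH$ with probability at most $e^{-\eps|\cX|/4}$. So $g$ is $\eps$-far from $\cH$ except with probability $e^{-\eps|\cX|/8}\le e^{-12}$. Moreover, $n$ samples from $P$ can be coupled with $n$ examples labeled by $g$ so that they agree unless a datapoint repeats, which has probability at most $1/200$. The tester therefore rejects $P$ with probability at least $0.65$. If instead $\opt(P)=0$, the labels are given by a member of $\cH$, and the tester accepts with probability at least $2/3$.

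After a majority vote, Theorem~\ref{thm:test} gives a learner with error $6\eps$ that uses $N=O((n+1/\eps)^2)$ samples. Choose the target uniformly from the $M$ functions. Given the unlabeled points and its own randomness, the learner has at most $2^N$ possible outputs. Each output is within $6\eps$ of at most one of the $M$ functions. Hence $2^N\ge0.9M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
By majority vote, reduce the error probability of the refuter to $\alpha/2$. Take $m=O(n+\eps^{-2})$ large enough to run it and to ensure $e^{-m\eps^2/8}\le\alpha/2$. Let $g(x)\in[-1,1]$ be the mean of $q(\cdot\mid x)$, and let $h_q=\mathrm{sgn}(g)$. Using the seed, relabel each example by an independent sign $y_j'$ of mean $(y_j-g(x_j))/2$. Set $\phi_q=1$ if the refuter outputs ``structure'' on the relabeled sample, or if
\[
\frac1m\sum_jh_q(x_j)\big(g(x_j)-y_j\big)>\eps.
\]

Under $D\otimes q$, the new labels are independent fair coins, and the summands have mean zero and lie in $[-2,2]$. So the audit has level $\alpha$.

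Under $P$, the relabeled data have correlation $\E[h(x)(y-g(x))]/2$ with each $h\in\cH$. If $\pow(q)<1/2$, the guarantee of the refuter gives $\E[h(y-g)]<2\delta$ for all $h\in\cH$, and Hoeffding's inequality gives $\E[h_q(g-y)]\le2\eps$. Therefore, for every $h\in\cH$,
\[
\E[h_qy]\ge\E|g|-2\eps\ge\E[hg]-2\eps\ge\E[hy]-2\delta-2\eps.
\]
Since the error of a classifier $h$ is $(1-\E[hy])/2$, we conclude that $L_P(h_q)\le\opt(P)+\delta+\eps$. The running time follows from Appendix~\ref{app:time}.
\end{proof}

\section{Proof of Theorem~\ref{thm:helly}, the Fractional Helly Characterization}\label{app:helly}

Recall that $\acc=1-\opt$. Let $r_m(P)$ be the probability that $m$ samples from $P$ are realizable. The proof rests on two lemmas. The first bounds training accuracy in terms of $r_m$. The second shows that the fractional Helly property, which only concerns nearly realizable distributions, controls $r_m$ for all distributions.

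\begin{lemma}\label{lem:moment}
For $m\le n$, $\;\E\,\acc(P_n)\le r_m(P)^{1/m}+m/n$.
\end{lemma}
\begin{proof}
Let $V=\acc(P_n)$. At least $\binom{nV}{m}$ of the $m$-element subsets of the $n$ sample positions are realizable. By Jensen's inequality,
\[
r_m(P)\ge\E\binom{nV}{m}\Big/\binom nm\ge\E\,(V-m/n)_+^m\ge(\E V-m/n)_+^m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pin}
Let $\eps\le1/6$ and $k=k(\eps)<\infty$. Set $J=\lceil2k\log(1/\eps)/\eps\rceil$ and $m=\lceil Jk/\eps\rceil$. Then every $P$ satisfies $r_m(P)^{1/m}\le\acc(P)+O(\eps\log(1/\eps))$.
\end{lemma}
\begin{proof}
Write $r_m(P)=e^{-\lambda m}$ and $v=\acc(P)$. We may assume $\lambda\le\log(1/\eps)$, since otherwise the claim is immediate. In particular $v>0$.

Let $z_1,\ldots,z_m$ be $m$ samples from $P$, conditioned on being realizable. This sequence is exchangeable. For $0\le t<m$, let $Q_t$ be the conditional law of $z_{t+1}$ given $z_1,\ldots,z_t$, and set $b_t=\E\,\KL(Q_t\|P)\ge0$. By the chain rule, $\sum_{t<m}b_t=\lambda m$. By exchangeability, $z_{t+j+1}$ also has conditional law $Q_t$ given $z_1,\ldots,z_t$. Hence
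\begin{equation}\label{eq:incr}
b_{t+j}-b_t=\E\log\frac{Q_{t+j}(z_{t+j+1})}{Q_t(z_{t+j+1})}=\E\,\KL(Q_{t+j}\|Q_t)\ge0.
\end{equation}
So the sequence $b_t$ is nondecreasing, and $b_{Jk}\le\lambda m/(m-Jk)\le\lambda/(1-\eps)$. By the pigeonhole principle, some $t\in\{0,k,\ldots,(J-1)k\}$ satisfies $b_{t+k}-b_t\le\lambda/((1-\eps)J)$. Fix this $t$.

Let $W$ be the conditional law of $(z_{t+1},\ldots,z_{t+k})$ given $z_1,\ldots,z_t$. By the chain rule and~\eqref{eq:incr},
\[
\E\,\KL(W\|Q_t^k)=\sum_{j=0}^{k-1}(b_{t+j}-b_t)\le\frac{k\lambda}{(1-\eps)J}\le0.6\,\eps\le\eps\log2.
\]
On the other hand, $W$ is supported on realizable sequences, so $\KL(W\|Q_t^k)\ge\log(1/r_k(Q_t))$. By the definition of $k$, this is at least $\log2$ whenever $\opt(Q_t)>\eps$. It follows that $\acc(Q_t)\ge1-\eps$ with probability at least $1-\eps$.

Let $H$ denote the binary entropy function. If a classifier in $\cH$ has accuracy $u$ under $Q_t$, then since its accuracy under $P$ is at most $v$, the data processing inequality gives $\KL(Q_t\|P)\ge u\log(1/v)-H(u)$. On the event above, let $u$ tend to $\acc(Q_t)\ge1-\eps$. Taking expectations, and using that relative entropy is nonnegative, we get
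\[
\frac{\lambda}{1-\eps}\ge b_t\ge(1-\eps)\big[(1-\eps)\log(1/v)-H(\eps)\big].
\]
Therefore $\lambda\ge(1-3\eps)\log(1/v)-H(\eps)$, that is, $e^{-\lambda}\le e^{H(\eps)}v^{1-3\eps}$. The lemma follows, because $v^{1-3\eps}-v\le3\eps\sqrt v\log(1/v)\le3\eps$ and $e^{H(\eps)}=1+O(\eps\log(1/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
\emph{3 implies 2.} Take $m$ as in Lemma~\ref{lem:pin}, and let $n=\lceil m/\eps\rceil=O(k(\eps)^2\eps^{-3}\log(1/\eps))$. By Jensen's inequality and the two lemmas,
\[
0\le\E\,\acc(P_n)-\acc(P)=O(\eps\log(1/\eps)).
\]
The variance of $\acc(P_n)$ is $O(1/n)=O(\eps^2)$. This proves the stated bound on the expected error, and Markov's inequality gives statement 2.

\emph{2 implies 1.} This is immediate.

\emph{1 implies 3.} Given an $(n,\eps,1/3)$-estimator, take a median to obtain an $(n',\eps,1/10)$-estimator $T$ with $n'=O(n)$. Let $\opt(P)>2\eps$ and $k=10n'^2$. Draw $k$ samples from $P$, and run $T$ on $n'$ independent draws from their empirical distribution $P_k$. No position is drawn twice except with probability $1/20$, so the input of $T$ is within total variation distance $1/20$ of $P^{n'}$. Hence $\Pr[T\le\eps]\le3/20$.

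Whenever the $k$ samples are realizable we have $\opt(P_k)=0$, and then $T\le\eps$ with conditional probability at least $9/10$. Therefore $r_k(P)\le1/6$, which shows that $k(2\eps)\le10n'^2$.
\end{proof}

\end{document}
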